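\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\G}{\mathcal{G}_N}
\newcommand{\J}{\mathcal{J}_{N,M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\sgn}{\operatorname{sign}}
\allowdisplaybreaks

\title{Jointly Fitted LAD Networks in Partial Linear Models:\\
Asymptotic Normality below the $N^{-1/4}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the penalized Least Absolute Deviation (LAD) estimator of a partial linear model, in which the slope and a Deep Neural Network (DNN) are fitted together on one sample. Feng, Li, Li and Zhao (2025) state that the slope is asymptotically normal when the network converges faster than $N^{-1/4}$ and the subgradients of the penalty are $o(N^{-1/2})$. We prove a finite-sample Bahadur representation for the same estimator, valid for any bounded penalty on the network. If the linear covariate has mean zero given the error and the other covariates, no rate condition remains. The nonparametric term may then be merely measurable, and the entropy of the network class may be any $o(N)$. For general heteroscedastic errors and a centred covariate, the rate $o(N^{-1/4})$ suffices. An unknown centring can be estimated from a vanishing fraction of the sample. We show that both bias terms of the representation are attained, and we treat nonconvex penalties on the slope and inexact training. The proof replaces stochastic equicontinuity by conditioning on partial residuals and Morrey's inequality.
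\end{abstract}

\section{Introduction}

Partial Linear Models (PLMs) describe the effect of a few covariates by a slope and adjust for the others nonparametrically. They have been a standard tool since Engle \textit{et al.} (1986) \cite{engle} and Robinson (1988) \cite{robinson}. Their appeal is that the slope can often be estimated at the parametric rate although the adjustment cannot.

We observe $N$ independent copies of $(X,Y,Z)$ with
\begin{equation}\label{plm}
Y=\beta_0^\top X+g_0(Z)+\varepsilon,\qquad X\in\R^d,\quad Z\in[0,1]^l,
\end{equation}
where $\varepsilon$ has median zero given $V=(X,Z)$. Feng \textit{et al.} (2025) \cite{feng} estimate $(\beta_0,g_0)$ by a minimizer $(\hat\beta_N,\hat g_N)$ of
\begin{equation}\label{opt}
F_N(\beta,g)=L_N(\beta,g)+\lambda_N\J(\beta,g),\qquad
L_N(\beta,g)=\frac1N\sum_{i=1}^N|Y_i-\beta^\top X_i-g(Z_i)|.
\end{equation}
Here $g$ ranges over sparse ReLU networks, and the penalty $\J$ is bounded by $M$ and may be nonconvex. Write $\rho_N$ for the rate of convergence of $\hat g_N$. We ask how small $\rho_N$ must be for $\hat\beta_N$ to be asymptotically normal.

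The classical theory of joint fitting, as in Murphy and van der Vaart (2000) \cite{mvdv}, uses a Donsker condition and typically requires $\rho_N=o(N^{-1/4})$. Slower rates have been treated when the fit is linear or convex. Cattaneo \textit{et al.} (2018) \cite{cjn} consider least squares with many regressors, Lei \textit{et al.} (2018) \cite{lei} smooth strongly convex losses, and Bellec and Zhang (2023) \cite{bz} convex penalties with Gaussian designs. For general learners one usually changes the estimator. Chernozhukov \textit{et al.} (2018) \cite{dml} evaluate an orthogonal score on held-out data, and Chen \textit{et al.} (2022) \cite{csa} avoid the split for learners that are stable under the replacement of one observation. Jin and Syrgkanis (2025) \cite{js} prove structure-agnostic lower bounds for such problems. For the mean regression PLM, Gu \textit{et al.} (2026) \cite{gu1} and Gu (2026) \cite{gu2} improve on the product of nuisance rates with new debiasing procedures. None of these results concerns a joint minimizer over a nonconvex class.

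For LAD and quantile regression, He and Shi (1996) \cite{heshi} and Lee (2003) \cite{lee} obtain root-$N$ estimators under classical smoothness, and Belloni \textit{et al.} (2015) \cite{bck} use an orthogonal score under sparsity. Zhong and Wang (2024) \cite{zw} fit the networks of Schmidt-Hieber (2020) \cite{sh} jointly with the slope. Feng \textit{et al.} \cite{feng} add the penalty. Their Theorem 1 bounds the error of $\hat\beta_N$ by the nonparametric rate, and their Theorem 3 asserts asymptotic normality. Yan \textit{et al.} (2025) \cite{yan} prove normality for smooth losses and wide networks in the kernel regime.

Let $\varphi^*(Z)$ be the projection of $X$ on functions of $Z$, weighted by the error density at zero. The existing theory for \eqref{opt} has the following limitations.
\begin{itemize}
\item Assumption (A6) of \cite{feng} restricts the smoothness of $g_0$ so that $\rho_N=o(N^{-1/4})$ is possible. The argument in fact needs more. It applies a maximal inequality to differences of signs, whose $L^2$ radius is $\rho_N^{1/2}$ and not $\rho_N$. With this radius the remainder is $\rho_N^{3/2}$, which is negligible only if $\rho_N=o(N^{-1/3})$.
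\item Assumption (A8) of \cite{feng} requires a separable, variationally regular penalty whose subgradients, multiplied by $\lambda_N$, are $o_p(N^{-1/2})$.
\item The argument differentiates $F_N$ along the line $(\hat\beta_N+t,\hat g_N-t^\top\varphi^*)$. This line stays in the network class when $\varphi^*=0$, but need not do so otherwise. Yan \textit{et al.} \cite{yan} identify this difficulty in earlier work.
\end{itemize}

Our contributions are as follows.
\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, gives for every bounded penalty on $g$
\begin{equation}\label{intro}
\hat\beta_N-\beta_0=\tfrac12\Sigma_2^{-1}S_N+
O_p\Big(\sqrt{\rho_N\log(1/\rho_N)/N}+\rho_N\|\varphi^*\|_{L^2(P)}+\varkappa\rho_N^2\Big).
\end{equation}
Here $S_N$ is an i.i.d.\ average. The constant $\varkappa$ is $0$ under a mean independence condition, which covers homoscedastic Gaussian, Laplace and Cauchy errors, and is $1$ otherwise. The term $\rho_N^{3/2}$ does not appear.
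\item Suppose $\varphi^*=0$. If $\varkappa=0$, normality holds as soon as $\rho_N\to0$, so (A6), the H\"older assumption and the conditions of (A8) on $g$ are all removed. If $\varkappa=1$, it holds for $\rho_N=o(N^{-1/4})$ (Corollary \ref{cor}). An unknown $\varphi^*$ is handled by centring $X$ (Theorem \ref{thm:centre}).
\item With SCAD, MCP or $\ell_0$ penalties on the slope, the estimator has the oracle distribution for signals just above $N^{-1/2}$ (Theorem \ref{thm:oracle}).
\item The last two terms of \eqref{intro} are attained (Theorem \ref{thm:sharp}). In particular, some condition on $\varphi^*$ is unavoidable at this level of generality. We do not claim normality for uncentred covariates.
\item A variant of the estimator tolerates large optimization errors (Theorem \ref{thm:inexact}).
\end{itemize}
Cross-fitted estimators reach the same limit under comparable conditions, because their nuisance fit is independent of the data on which the score is evaluated. What is new is that the joint minimizer does so although it is fitted to those data, with no convexity, stability or Donsker property.

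The proof starts from an observation used by Rosenbaum (2002) \cite{rosenbaum} and Shah and Peters (2020) \cite{sp} to calibrate tests under a null hypothesis: a fit computed from $(Y_i-\beta^\top X_i,Z_i)_{i\le N}$ is fixed once these variables are conditioned on. We apply it at every $\beta$, to the gradient of the profile criterion. This controls the gradient at each fixed point but not at the random minimizer. Morrey's inequality then turns the pointwise moment bounds into a uniform bound on increments. The use of Sobolev embeddings for random fields is classical; see Ibragimov and Has'minskii (1981) \cite{ih}.

\section{Preliminaries}

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_P$ for the $L^2(P)$ norm and $\PN$ for the empirical measure. The data are collected in $\bX\in\R^{N\times d}$, $\bY$ and $\bZ$, and $N\ge3$. We put $\R^d_C=\{\beta:\|\beta\|_\infty<C\}$ and $\sgn(0)=1$. The symbol $\widetilde O$ hides powers of $\log N$. Infima and estimators are assumed measurable. For a function class $\mathcal G$, the covering number $\mathcal N(\epsilon,\mathcal G)$ is the least size of a subset of $\mathcal G$ that is an $\epsilon$-net in the supremum norm.

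\begin{definition}[Composition class, Section 3 of \cite{sh}]
The class $\mathcal H(J,\boldsymbol\gamma,\boldsymbol d,\bar{\boldsymbol d},B)$ consists of the compositions $h_J\circ\dots\circ h_1$ of maps between bounded cubes, where each of the $d_k$ components of $h_k$ depends on at most $\bar d_k$ variables and has $\gamma_k$-H\"older norm at most $B$. With $\bar\gamma_k=\gamma_k\prod_{i>k}(\gamma_i\wedge1)$, its \emph{exponent} is $\zeta=\min_k\bar\gamma_k/(2\bar\gamma_k+\bar d_k)$. We set $r_N=N^{-\zeta}$. The smoothness condition in (A6) of \cite{feng} is $\zeta>1/4$.
\end{definition}

\textbf{Notation for DNNs.} Let $\mathcal M(s,L,\boldsymbol q,C)$ be the class of ReLU networks $g$ on $[0,1]^l$ with depth $L$, hidden widths $q_k$, weights and biases in $[-1,1]$, at most $s$ nonzero parameters, and $\|g\|_\infty\le C$. We use two results of \cite{sh} (Lemma 5 and the proof of Theorem 1; see also the correction \cite{shv}). First, if $\max_kq_k\lesssim m$, then for $0<\epsilon\le1$
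\begin{equation}\label{entropy}
\log\mathcal N(\epsilon,\mathcal M)\lesssim s\{L\log m+\log(1/\epsilon)\}.
\end{equation}
Second, let $g_0$ lie in a composition class with exponent $\zeta$, with $\|g_0\|_\infty\le C$. Take $L\asymp\log m$, $s\asymp m^{1-2\zeta}\log m$ and $m^{1-2\zeta}\lesssim q_k\lesssim m$, with suitable constants. Then
\begin{equation}\label{approx}
\inf_{g\in\mathcal M}\|g-g_0\|_\infty\lesssim m^{-\zeta}.
\end{equation}
We call this the \emph{standard architecture} for sample size $m$.

\textbf{Concentration inequalities} (Chapter 2 of \cite{blm}). If $|W|\le T$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
\begin{equation}\label{bern}
|(\PN-P)W|\le\sqrt{2yPW^2/N}+Ty/N.
\end{equation}
For $W\ge0$ this implies $\PN W\le2PW+2Ty/N$. For $p\ge2$, the $L^p$ norm of $(\PN-P)W$ is $O(\sqrt{pPW^2/N}+Tp/N)$. If $W_i$ are independent, centred and bounded by $T$, Hoeffding's inequality gives, for fixed numbers $\delta_i$,
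\begin{equation}\label{hoef}
\Big(\E\Big|\sum_i\delta_iW_i\Big|^p\Big)^{1/p}\lesssim T\Big(p\sum_i\delta_i^2\Big)^{1/2}.
\end{equation}
We apply these bounds to vectors coordinatewise.

We need Morrey's inequality with a constant that does not depend on $p$, so we recall its standard proof.

\begin{lemma}\label{lem:morrey}
Let $\Gamma$ be Lipschitz on a closed ball $B\subset\R^d$ of radius $r$, and let $p\ge2d$. For all $t,t'\in B$,
\[
|\Gamma(t)-\Gamma(t')|\le8\|t-t'\|^{1-d/p}(2r)^{d/p}G_p,\qquad
G_p=\Big(\frac1{|B|}\int_B\|\nabla\Gamma\|^p\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $\delta=\|t-t'\|>0$ and $\Omega=t+\frac{\delta}{2r}(B-t)\subseteq B$. Take $y\in\{t,t'\}$. Every point of $\Omega$ is within $2\delta$ of $y$. Integration along almost every ray from $y$ gives
\[
\Big|\Gamma(y)-\frac1{|\Omega|}\int_\Omega\Gamma\Big|
\le2\delta\int_0^1\frac1{|\Omega|}\int_\Omega\|\nabla\Gamma(y+a(z-y))\|\,dz\,da.
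\]
The inner term is the average of $\|\nabla\Gamma\|$ over a subset of $B$ of volume $(a\delta/2r)^d|B|$. By Jensen's inequality it is at most $(2r/(a\delta))^{d/p}G_p$. Since $\int_0^1a^{-d/p}da\le2$, the claim follows by adding the bounds for $t$ and $t'$.
\end{proof}

\section{Statistical Perspective}

We minimize \eqref{opt} over $\R^d_C\times\G$, where $\G$ is any nonrandom class of measurable functions bounded by $C$. The estimator of \cite{feng} corresponds to $\G=\mathcal M(s,L,\boldsymbol q,C)$. A penalty on network weights is included by taking its infimum over the weights that represent $g$. Let $f(\cdot|v)$ and $F(\cdot|v)$ be the density and distribution function of $\varepsilon$ given $V=v$. As in \cite{feng}, put
\[
\varphi^*(Z)=\frac{\E[f(0|V)X\mid Z]}{\E[f(0|V)\mid Z]},\qquad \tilde X=X-\varphi^*(Z),\qquad
\Sigma_1=\E[\tilde X\tilde X^\top],\qquad\Sigma_2=\E[f(0|V)\tilde X\tilde X^\top].
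\]
The score and the profile criterion are
\[
S_N=\PN[\tilde X\sgn(\varepsilon)],\qquad Q_N(\beta)=\inf_{g\in\G}F_N(\beta,g).
\]

\begin{assumption}\label{ass}
The following hold with constants $c_0\ge1$ and $b_0,C,M>0$.
\begin{enumerate}
\item[(B1)] $\|X\|\le c_0$, $\|\beta_0\|_\infty\le C-1/c_0$, and $g_0$ is measurable with $\|g_0\|_\infty\le C$.
\item[(B2)] The eigenvalues of $\E[\operatorname{Var}(X|Z)]$ are at least $1/c_0$.
\item[(B3)] $F(0|v)=1/2$. On $[-b_0,b_0]$, the density $f(\cdot|v)$ is $c_0$-Lipschitz and takes values in $[1/c_0,c_0]$.
\item[(B4)] $|\J|\le M$. The penalty may depend on $\bZ$, but not on $\bX$ or $\bY$.
\end{enumerate}
\end{assumption}

No moment of $\varepsilon$ and no density of $Z$ is required. By (B2) and (B3), $\Sigma_2\succeq c_0^{-1}\Sigma_1\succeq c_0^{-2}I$. The law may depend on $N$ unless we call it fixed. Constants $K$, $c$ and those implied by $\lesssim$ depend only on $d,c_0,b_0,C,M$, and on a radius $R$ where one is given. We set $\varkappa=0$ if
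\begin{equation}\label{I}
\E[X\mid\varepsilon,Z]=\E[X\mid Z]\quad\text{and}\quad b_0\ge2C+1,\tag{I}
\end{equation}
and $\varkappa=1$ otherwise. Condition \eqref{I} allows the law of the error to depend on $Z$. Under \eqref{I}, for almost every $z$ we have $\E[(X-\E[X|Z])f(u|V)\mid Z=z]=0$ for almost every $u$, and by continuity for all $|u|\le b_0$. Hence \eqref{I} implies
\begin{equation}\label{Iuse}
\varphi^*(Z)=\E[X|Z],\qquad \E[\tilde Xf(u|V)\mid Z]=0\quad\text{for all }|u|\le b_0.
\end{equation}

Let $D_N=\log N+\log\mathcal N(1/N,\G)$, and let $\rho=\rho_N\le1/3$ be any positive number with
\begin{equation}\label{rho}
\rho_N^2\ge\frac{D_N}N+\inf_{g\in\G}\|g-g_0\|_P^2+\lambda_N.
\end{equation}
For a composition class and the standard architecture, \eqref{entropy} and \eqref{approx} allow $\rho_N\asymp r_N\log^{3/2}N+\sqrt{\lambda_N}$. Finally, define
\[
\nu_N=\|\varphi^*\|_P,\qquad b_N=\rho_N(\nu_N+\varkappa\rho_N),\qquad\eta_N=\sqrt{\rho_N\log(1/\rho_N)},
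\]
and let $\Lambda_N\in[0,\infty]$ be a nonrandom Lipschitz constant of $\beta\mapsto\lambda_N\J(\beta,g)$, valid for all $g$. If only $g$ is penalized, then $\Lambda_N=0$.

The first lemma is the usual localization argument. Write $\theta=(\beta,g)$ and $\operatorname{dist}^2(\theta,\theta_0)=\|\beta-\beta_0\|^2+\|g-g_0\|_P^2$.

\begin{lemma}\label{lem:loc}
Suppose (B1)--(B3) hold and $\rho^2\ge D_N/N$. With probability at least $1-2e^{-N\rho^2}$, for all $\theta\in\R^d_C\times\G$,
\begin{equation}\label{loc}
K^{-1}\operatorname{dist}^2(\theta,\theta_0)-K\rho^2\le L_N(\theta)-L_N(\theta_0)\le K\{\operatorname{dist}^2(\theta,\theta_0)+\rho^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=(\beta-\beta_0)^\top X+(g-g_0)(Z)$, which is bounded. By (B2), $P\Delta^2\ge\|\beta-\beta_0\|^2/c_0$, and therefore $P\Delta^2\asymp\operatorname{dist}^2(\theta,\theta_0)$. The excess loss $\ell=|\varepsilon-\Delta|-|\varepsilon|$ satisfies $|\ell|\le|\Delta|$ and, by (B3),
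\[
\E[\ell\mid V]=\int_0^\Delta\{2F(u|V)-1\}\,du\asymp\Delta^2.
\]
Thus $P\ell^2\lesssim P\ell$, and \eqref{bern} gives $|(\PN-P)\ell|\le\frac12P\ell+Ky/N$. A $1/N$-net of $\R^d_C\times\G$ has log-cardinality $O(D_N)$. Take a union bound over it, with $y$ a large multiple of $N\rho^2$. Passing to a nearest point of the net changes $\ell$ by $O(1/N)=O(\rho^2)$.
\end{proof}

By \eqref{rho} there is $g^*\in\G$ with $\|g^*-g_0\|_P\le\rho$, and the penalty term is at most $M\rho^2$ in absolute value. Comparison with $(\beta,g^*)$ and with $(\beta_0,g^*)$ shows that, on the event \eqref{loc},
\begin{align}
F_N(\beta,g)\le Q_N(\beta)+\rho^2\quad&\Longrightarrow\quad\|g-g_0\|_P\lesssim\rho+\|\beta-\beta_0\|,\label{loc1}\\
F_N(\theta)\le\inf F_N+O(\rho^2)\quad&\Longrightarrow\quad\operatorname{dist}(\theta,\theta_0)\lesssim\rho.\label{loc2}
\end{align}

Call $\psi\in[-1,1]^N$ a \emph{fitted sign vector at $\beta$} if there is $g\in\G$ with $F_N(\beta,g)\le Q_N(\beta)+\rho^2$ such that
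\[
\psi_i=\sgn(Y_i-\beta^\top X_i-g(Z_i))\quad\text{whenever}\quad|Y_i-\beta^\top X_i-g(Z_i)|>1/N.
\]
The next lemma is the central step. The entropy of $\G$ is used only to bound how many signs the fit can change, and where. No supremum over $\G$ is taken in the centred term.

\begin{lemma}\label{lem:score}
Suppose Assumption \ref{ass} holds. Let $R\ge1$ and $1\le x\le N\rho^2$. There is an event $\mathcal E$ of probability at least $1-Ke^{-x}$ with the following property. Fix a nonrandom $\beta=\beta_0+t\in\R^d_C$ with $\|t\|\le R\rho$. Let $\psi\in[-1,1]^N$ be a measurable function of $(\bY-\bX\beta,\bZ)$ and of a random seed independent of the data. Then there is a random variable $\xi\ge0$ with
\begin{equation}\label{mom}
(\E\xi^p)^{1/p}\le K\big(\sqrt{p\rho/N}+p/N\big)\quad\text{for all }p\ge2
\end{equation}
such that, almost surely on $\mathcal E$, whenever $\psi$ is a fitted sign vector at $\beta$,
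\begin{equation}\label{score}
\Big\|\frac1N\sum_{i=1}^NX_i\psi_i-S_N+2\Sigma_2t\Big\|\le\xi+K\big(b_N+\rho\|t\|+\rho\sqrt{x/N}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the event $\mathcal E$.}
Fix a minimal $1/N$-net of $\G$, and let $\mathcal G^0$ consist of its elements with $\|g-g_0\|_P\le K_1\rho$. By \eqref{loc1} we can choose $K_1$ so that, on the event \eqref{loc}, every $g$ that defines a fitted sign vector at a point with $\|t\|\le R\rho$ is within $1/N$ of $\mathcal G^0$. For $g\in\mathcal G^0$ put
\[
H_g=|g-g_0|(Z)+(c_0R+2)\rho,\qquad I_g=\mathbf 1\{|\varepsilon|\le H_g\}.
\]
The variable $H_g$ is bounded and $PH_g^2\lesssim\rho^2$. Also $\E[I_g|V]\lesssim H_g$, by (B3) if $H_g\le b_0$ and trivially otherwise. Hence
\[
PI_g\lesssim\rho,\qquad PH_gI_g\lesssim\rho^2,\qquad P\|\varphi^*\|I_g\lesssim\nu_N\rho.
\]
Let $\bar\nu=\nu_N+\sqrt{x/N}$ and $T=\bar\nu/\rho$. Apply \eqref{bern} with $y=2N\rho^2$ to the nonnegative variables $I_g$, $H_gI_g$ and $(\|\varphi^*\|\wedge T)I_g$, and use $|\mathcal G^0|\le e^{N\rho^2}$. Apply it with $y=x$ to $\|\varphi^*\|^2$, which gives $\PN\|\varphi^*\|^2\lesssim\bar\nu^2$, and to the centred vector $\varphi^*\sgn(\varepsilon)$. Since $\|\varphi^*\|\le\|\varphi^*\|\wedge T+\|\varphi^*\|^2/T$ and $\sqrt{x/N}\le\rho$, we obtain, with probability at least $1-Ke^{-x}$ and for all $g\in\mathcal G^0$,
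\begin{equation}\label{counts}
\PN I_g\lesssim\rho,\qquad\PN H_gI_g\lesssim\rho^2,\qquad\PN\|\varphi^*\|I_g\lesssim\bar\nu\rho,\qquad\|\PN\varphi^*\sgn(\varepsilon)\|\lesssim\bar\nu\rho.
\end{equation}
Let $\mathcal E$ be the event on which \eqref{loc} and \eqref{counts} hold.

\emph{Step 2: decomposition.}
Put
\[
u_i=\varepsilon_i-t^\top X_i=Y_i-\beta^\top X_i-g_0(Z_i),\qquad\delta_i=\psi_i-\sgn(u_i),\qquad\mu_i=\E[X_i\mid u_i,Z_i].
\]
Then
\begin{equation}\label{decomp}
\frac1N\sum_iX_i\psi_i=\frac1N\sum_i(X_i-\mu_i)\delta_i+\frac1N\sum_i\mu_i\delta_i+\frac1N\sum_iX_i\sgn(u_i)=:T_1+T_2+T_3.
\end{equation}
Suppose that $\mathcal E$ holds and that $\psi$ is a fitted sign vector defined by $g$. Choose $g'\in\mathcal G^0$ within $1/N$ of $g$. The $i$th residual is $u_i-(g-g_0)(Z_i)$. If $|u_i|>|g-g_0|(Z_i)+1/N$, it exceeds $1/N$ in absolute value and has the sign of $u_i$, so $\delta_i=0$. Therefore
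\begin{equation}\label{flip}
\delta_i\ne0\quad\Longrightarrow\quad|u_i|\le2C+\tfrac12\quad\text{and}\quad|u_i|\vee|\varepsilon_i|\le H_{g'}(Z_i).
\end{equation}
In particular, $\sum_i\delta_i^2\le4N\,\PN I_{g'}\le K_2N\rho$.

\emph{Step 3: the term $T_1$.}
Let $\mathcal F$ be generated by $(u_i,Z_i)_{i\le N}$ and the seed. All $\delta_i$ are $\mathcal F$-measurable. Since the triples $(X_i,u_i,Z_i)$ are independent, the vectors $X_i-\mu_i$ are independent, centred and bounded given $\mathcal F$. Put
\[
\xi_1=\|T_1\|\,\mathbf 1\Big\{\sum_i\delta_i^2\le K_2N\rho\Big\}.
\]
The indicator is $\mathcal F$-measurable, so \eqref{hoef}, applied given $\mathcal F$, yields $(\E\xi_1^p)^{1/p}\lesssim\sqrt{p\rho/N}$. In the situation of Step 2, $\|T_1\|=\xi_1$.

\emph{Step 4: the term $T_2$.}
By Bayes' formula, $\mu_i=\mu(u_i,Z_i)$, where
\[
\mu(u,z)-\varphi^*(z)=\frac{\E[\tilde Xf(u+t^\top X|V)\mid Z=z]}{\E[f(u+t^\top X|V)\mid Z=z]}.
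\]
We claim that
\begin{equation}\label{mu}
\|\mu(u,z)-\varphi^*(z)\|\lesssim\|t\|+\varkappa|u|\qquad\text{for }|u|\le2C+\tfrac12.
\end{equation}
If $|u|+c_0\|t\|>b_0$, the right side is bounded below, for either value of $\varkappa$, and the left side is at most $2c_0$. Otherwise the denominator is at least $1/c_0$. If $\varkappa=1$, subtract $\E[\tilde Xf(0|V)|Z=z]=0$ from the numerator. If $\varkappa=0$, subtract $\E[\tilde Xf(u|V)|Z=z]$, which vanishes by \eqref{Iuse}. In both cases \eqref{mu} follows because $f$ is Lipschitz. Now \eqref{flip}, \eqref{mu} and \eqref{counts} give
\[
\|T_2\|\lesssim\PN\big[(\|\varphi^*\|+\|t\|+\varkappa H_{g'})I_{g'}\big]\lesssim\rho(\bar\nu+\|t\|+\varkappa\rho).
\]

\emph{Step 5: the term $T_3$.}
With $W=X\{\sgn(\varepsilon-t^\top X)-\sgn(\varepsilon)\}$,
\[
T_3=S_N+\PN\varphi^*\sgn(\varepsilon)+PW+(\PN-P)W.
\]
By (B3), $|2F(u|v)-1-2f(0|v)u|\lesssim u^2$ for all real $u$. By the definition of $\varphi^*$, we have $\E[f(0|V)XX^\top]=\Sigma_2+\E[f(0|V)\varphi^*\varphi^{*\top}]$. Hence
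\[
\|PW+2\Sigma_2t\|\lesssim\nu_N^2\|t\|+\|t\|^2\lesssim\rho(\nu_N+\|t\|).
\]
Since $W$ is bounded and $P\|W\|^2\lesssim\|t\|\lesssim\rho$, the variable $\xi_2=\|(\PN-P)W\|$ satisfies \eqref{mom}. Taking $\xi=\xi_1+\xi_2$ and collecting the terms of \eqref{decomp} proves \eqref{score}.
\end{proof}

We now show that the profile criterion is close to a quadratic. Define
\[
\Gamma_N(t)=Q_N(\beta_0+t)+t^\top S_N-t^\top\Sigma_2t.
\]

\begin{theorem}\label{thm:profile}
Suppose Assumption \ref{ass} holds and let $R\ge1$. If $\rho\le c$ and $1\le x\le N\rho^2$, then with probability at least $1-Ke^{-x}$,
\begin{equation}\label{profile}
|\Gamma_N(t)-\Gamma_N(t')|\le K(\|t-t'\|+\rho r)(\eta_Nr+b_N+\Lambda_N)
\end{equation}
simultaneously for all $r\in[\sqrt{x/N},R\rho]$ and all $\|t\|,\|t'\|\le r$.
\end{theorem}

\begin{proof}
We may assume $\Lambda_N<\infty$. Take $c$ so small that the closed ball of radius $2R\rho$ around $\beta_0$ lies in $\R^d_C$. Let $\mathcal E$ be the event of Lemma \ref{lem:score} for the radius $2R$.

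\emph{Step 1: the gradient is given by a fitted sign vector.}
For $y\in\R^N$ put
\[
\Phi_\beta(y)=\inf_{g\in\G}\Big\{\sum_{i=1}^N|y_i-g(Z_i)|+N\lambda_N\J(\beta,g)\Big\},
\]
so that $NQ_N(\beta)=\Phi_\beta(\bY-\bX\beta)$. The function $\Phi_\beta$ depends on the data only through $\bZ$. It is $1$-Lipschitz for the $\ell_1$ norm, and $|\Phi_\beta-\Phi_{\beta'}|\le N\Lambda_N\|\beta-\beta'\|$. In particular $Q_N$ is Lipschitz.

Fix $\beta=\beta_0+t$ with $\|t\|\le2R\rho$, and let $y=\bY-\bX\beta$. Given $\bZ$, the vector $y$ has a Lebesgue density. By Rademacher's theorem, $\psi=\nabla\Phi_\beta(y)\in[-1,1]^N$ exists almost surely. It is a function of $(y,\bZ)$.

Take a minimizing sequence $g_m$ for $\Phi_\beta(y)$ along which $(g_m(Z_i))_{i\le N}$ converges to some $a\in\R^N$. For every $y'$,
\[
\Phi_\beta(y')-\Phi_\beta(y)\le\|y'-a\|_1-\|y-a\|_1,
\]
with equality at $y'=y$. Hence $\psi_i=\sgn(y_i-a_i)$ whenever $y_i\ne a_i$. For large $m$ we have $F_N(\beta,g_m)\le Q_N(\beta)+\rho^2$ and $\max_i|g_m(Z_i)-a_i|\le1/N$. Thus $\psi$ is a fitted sign vector at $\beta$.

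The functions $\beta'\mapsto Q_N(\beta')$ and $\beta'\mapsto N^{-1}\Phi_\beta(\bY-\bX\beta')$ differ by at most $\Lambda_N\|\beta'-\beta\|$. So if $Q_N$ is differentiable at $\beta$, then
\begin{equation}\label{grad}
\Big\|\nabla Q_N(\beta)+\frac1N\sum_iX_i\psi_i\Big\|\le\Lambda_N.
\end{equation}

\emph{Step 2: integration.}
With $K$ as in \eqref{score}, define
\[
\Xi(t)=\mathbf 1_{\mathcal E}\Big\{\|\nabla\Gamma_N(t)\|-\Lambda_N-K\big(b_N+\rho\|t\|+\rho\sqrt{x/N}\big)\Big\}_+
\]
where $\Gamma_N$ is differentiable, and $\Xi(t)=0$ elsewhere. By \eqref{grad} and Lemma \ref{lem:score}, $\Xi(t)$ satisfies \eqref{mom} for each fixed $t$ with $\|t\|\le2R\rho$.

For the integers $j\ge0$ with $a_j:=2^j\sqrt{x/N}\le2R\rho$, let $B_j$ be the ball of radius $a_j$ around $0$ and let $p_j=2d+x+j+\log(1/\rho)$. Since $x+j\le4^jx$, we have $p_j/N\lesssim a_j^2\log(1/\rho)$. Together with $a_j\lesssim\rho$ and $\eta_N\le1$, this gives
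\[
\sqrt{p_j\rho/N}+p_j/N\lesssim\eta_Na_j.
\]
By Fubini's theorem and Markov's inequality,
\[
\Big(\frac1{|B_j|}\int_{B_j}\Xi(t)^{p_j}dt\Big)^{1/p_j}\lesssim\eta_Na_j
\]
outside an event of probability $e^{-p_j}\le e^{-x-j}$. These probabilities sum to at most $2e^{-x}$. On the rest of $\mathcal E$, using $\rho\le\eta_N$, we obtain for every $j$
\[
\Big(\frac1{|B_j|}\int_{B_j}\|\nabla\Gamma_N\|^{p_j}\Big)^{1/p_j}\lesssim\eta_Na_j+b_N+\Lambda_N.
\]
Given $r$, choose $j$ with $r\le a_j\le2r$ and apply Lemma \ref{lem:morrey} on $B_j$. Since $p_j\ge\log(1/\rho)$,
\[
\|t-t'\|^{1-d/p_j}a_j^{d/p_j}\le(\|t-t'\|+\rho a_j)\rho^{-d/p_j}\le e^d(\|t-t'\|+\rho a_j),
\]
and \eqref{profile} follows.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Suppose Assumption \ref{ass} holds, $\rho_N\le c$ and $1\le x\le N\rho_N^2$. Let $F_N(\hat\beta_N,\hat g_N)\le\inf F_N+\iota_N^2$ with $0\le\iota_N\le\rho_N$. With probability at least $1-Ke^{-x}$, we have $\|\hat g_N-g_0\|_P\le K\rho_N$ and
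\begin{equation}\label{bahadur}
\big\|\hat\beta_N-\beta_0-\tfrac12\Sigma_2^{-1}S_N\big\|\le K\big(\eta_N\sqrt{x/N}+b_N+\Lambda_N+\iota_N\big).
\end{equation}
Consequently $\|\hat\beta_N-\beta_0\|=O_p(N^{-1/2}+b_N+\Lambda_N+\iota_N)$. If moreover
\begin{equation}\label{cond}
\rho_N\to0\quad\text{and}\quad\sqrt N(b_N+\Lambda_N+\iota_N)\to0,
\end{equation}
then $2\Sigma_1^{-1/2}\Sigma_2\sqrt N(\hat\beta_N-\beta_0)\leadsto\mathcal N(0,I)$. For a fixed law this reads
\begin{equation}\label{clt}
\sqrt N(\hat\beta_N-\beta_0)\leadsto\mathcal N\big(0,\tfrac14\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $\hat t=\hat\beta_N-\beta_0$ and $\tilde t=\frac12\Sigma_2^{-1}S_N$. By \eqref{loc2} and \eqref{bern} there is a constant $R\ge1$ such that, with probability at least $1-Ke^{-x}$,
\[
\|\hat t\|\vee\|\hat g_N-g_0\|_P\le R\rho,\qquad\|\tilde t\|\le R\sqrt{x/N}\le R\rho.
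\]
Let $w=\|\hat t-\tilde t\|$ and $y=\eta_N\sqrt{x/N}+b_N+\Lambda_N$. Apply Theorem \ref{thm:profile} with this $R$ and with
\[
r=\max\{\|\hat t\|,\|\tilde t\|,\sqrt{x/N}\}\le w+R\sqrt{x/N}.
\]
The quadratic $-t^\top S_N+t^\top\Sigma_2t$ equals $(t-\tilde t)^\top\Sigma_2(t-\tilde t)$ plus a term free of $t$. Also $Q_N(\beta_0+\hat t)\le Q_N(\beta_0+\tilde t)+\iota_N^2$. Since $\rho\sqrt{x/N}\le y$,
\[
c_0^{-2}w^2\le\iota_N^2+|\Gamma_N(\hat t)-\Gamma_N(\tilde t)|\le\iota_N^2+K(w+y)(\eta_Nw+y).
\]
If $c$ is small, then $K\eta_N\le c_0^{-2}/2$, and the inequality gives $w\lesssim y+\iota_N$. This is \eqref{bahadur}.

Since $N\rho_N^2\ge\log N$, every fixed $x\ge1$ is eventually allowed. The summands of $S_N$ are bounded and centred, with covariance $\Sigma_1\succeq c_0^{-1}I$. The remaining claims follow from the Lindeberg central limit theorem.
\end{proof}

\begin{corollary}\label{cor}
Let the law be fixed, with $\varphi^*=0$, and suppose Assumption \ref{ass} holds. Let $\G=\mathcal M(s,L,\boldsymbol q,C)$ and $\Lambda_N+\iota_N=o(N^{-1/2})$. Then \eqref{clt} holds in each of the following cases.
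\begin{enumerate}
\item[(a)] Condition \eqref{I} holds, $\lambda_N\to0$, and
\[
L\to\infty,\qquad s/L\to\infty,\qquad\min_kq_k\to\infty,\qquad\max_kq_k\lesssim N,\qquad sL\log N=o(N).
\]
No smoothness of $g_0$ is required.
\item[(b)] The function $g_0$ lies in a composition class with $\zeta>1/4$, the architecture is standard, and $\lambda_N=o(N^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $b_N=0$, and $D_N=o(N)$ by \eqref{entropy}. The function $g_0$ is an $L^2(P)$ limit of continuous functions, and hence of fixed ReLU networks clipped to $[-C,C]$. By positive homogeneity and duplication of units, a fixed network can be written with parameters in $[-1,1]$. The identity $u=u_+-(-u)_+$ extends it to depth $L$ with $O(L)$ further nonzero weights. So it eventually belongs to $\G$, and \eqref{rho} holds with some $\rho_N\to0$. In case (b), we may take $b_N\le\rho_N^2\lesssim N^{-2\zeta}\log^3N+\lambda_N=o(N^{-1/2})$. In both cases \eqref{cond} holds.
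\end{proof}

\begin{remark}
The factor $1/4$ in \eqref{clt} is missing from the statement of Theorem 3 of \cite{feng}, although the factor $1/2$ appears in the last display of its proof. Case (a) includes the standard architecture for every $\zeta>0$. It also applies under \eqref{I} whenever $m(Z)=\E[X|Z]$ is known, as in a randomized experiment. One uses the covariate $X-m(Z)$, and the nonparametric term becomes $g_0+\beta_0^\top m$, which only has to be bounded by $C$.
\end{remark}

When $\varphi^*$ is unknown, we centre $X$ before fitting, in the spirit of Robinson \cite{robinson}. Suppose that $g_0$ lies in a composition class with exponent $\zeta$, and that the coordinates of $\varphi^*$ lie in one with exponent $\zeta'$. Set aside two blocks of $n=\lceil N/\log N\rceil$ observations.
\begin{enumerate}
\item On the first block, compute the unpenalized LAD estimator $(\tilde\beta,\tilde g)$ with the standard architecture, up to an error $1/n$ in the objective.
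\item Under \eqref{I}, put $a=1$ and $w=1$. Otherwise put $a=n^{-\zeta'/(1+\zeta')}$ and
\[
w=(2a)^{-1}\mathbf 1\{|Y-\tilde\beta^\top X-\tilde g(Z)|\le a\}.
\]
On the second block, let $\tilde\varphi_k$ minimize $\sum_iw_i\{X_{ik}-\varphi(Z_i)\}^2$ over the networks bounded by $c_0$ that have the standard architecture for exponent $\zeta'$ and sample size $\lceil na\rceil$.
\item On the other $N-2n$ observations, minimize \eqref{opt} with the standard architecture, with covariate $X-\tilde\varphi(Z)$ and response $Y-\tilde\beta^\top\tilde\varphi(Z)$.
\end{enumerate}
In the last step the slope and the network are still fitted together.

\begin{theorem}\label{thm:centre}
In this setting, let the law be fixed and suppose Assumption \ref{ass} holds with $\|g_0\|_\infty<C$. Let $\lambda_N=O(r_N^2)$ and $\Lambda_N+\iota_N=o(N^{-1/2})$. The slope from the last step satisfies \eqref{clt} in each of the following cases.
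\begin{enumerate}
\item[(a)] Condition \eqref{I} holds and $\zeta+\zeta'>1/2$.
\item[(b)] The density $f$ is bounded, $\zeta>1/4$, and $\zeta+\zeta'/(1+\zeta')>1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{I} holds, then (b) implies (a), so in case (b) we may assume that the kernel weights are used. All bounds below hold with probability tending to one, and constants may depend on the law. By \eqref{loc2}, both $\|\tilde\beta-\beta_0\|$ and the $L^2(P)$ norm of $\tilde\Delta=(\tilde\beta-\beta_0)^\top X+(\tilde g-g_0)(Z)$ are $\widetilde O(N^{-\zeta})$.

Condition on the first block. In case (a) put $\omega=1$ and $\epsilon_n=0$. In case (b) put $\omega=f(0|V)$ and $\epsilon_n=a+\|\tilde\Delta\|_P$; then (B3) and the boundedness of $f$ give $|\E[w|V]-\omega|\lesssim a+|\tilde\Delta|$. In both cases $\E[\omega\tilde X|Z]=0$ and $\E[w^2|V]\lesssim1/a$. Hence the loss
\[
\ell_\varphi=w\{(X_k-\varphi(Z))^2-(X_k-\varphi_k^*(Z))^2\}
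\]
for the $k$th coordinate $X_k$ of $X$ satisfies
\[
|\ell_\varphi|\lesssim\frac1a,\qquad P\ell_\varphi^2\lesssim\frac{\|\varphi-\varphi_k^*\|_P^2}a,\qquad
P\ell_\varphi=\E[\omega(\varphi-\varphi_k^*)^2]+O(\epsilon_n\|\varphi-\varphi_k^*\|_P).
\]
By \eqref{entropy}, a $1/n$-net of the network class has log-cardinality $\widetilde O((na)^{1-2\zeta'})$. So \eqref{bern} gives, uniformly over the class,
\[
|(\mathbb P_n-P)\ell_\varphi|\le\delta_n\|\varphi-\varphi_k^*\|_P+\delta_n^2,\qquad\delta_n=\widetilde O((na)^{-\zeta'}).
\]
Compare $\tilde\varphi_k$ with the approximant from \eqref{approx} and use $\omega\ge1/c_0$. This yields
\[
\|\tilde\varphi-\varphi^*\|_P=\widetilde O\big((na)^{-\zeta'}+\epsilon_n\big).
\]

Now condition on both blocks. The transformed data follow \eqref{plm} with the same $\beta_0$ and $\varepsilon$. The nonparametric term is $g_0+(\beta_0-\tilde\beta)^\top\tilde\varphi$, which is eventually bounded by $C$, and the projection is $\varphi^*-\tilde\varphi$. The vector $\tilde X$, the matrices $\Sigma_1,\Sigma_2$ and condition \eqref{I} are unchanged. Assumption \ref{ass} holds with a larger $c_0$, and \eqref{rho} holds with $\rho_N=\widetilde O(N^{-\zeta})$. Thus
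\[
b_N=\widetilde O(N^{-\zeta-\zeta'})\ \text{ in case (a)},\qquad
b_N=\widetilde O(N^{-\zeta-\zeta'/(1+\zeta')}+N^{-2\zeta})\ \text{ in case (b)}.
\]
Both are $o(N^{-1/2})$. Since $(N-2n)/N\to1$, the claim follows from \eqref{bahadur}.
\end{proof}

Every $\zeta>0$ is allowed in case (a) if $\varphi^*$ is smooth enough. Every $\zeta>1/4$ is allowed in case (b) if $\zeta'\ge1/3$.

Under \eqref{cond}, Theorem \ref{thm:profile} with $t'=0$ gives, for each $R$ and uniformly in $\|t\|\le R\rho_N$,
\begin{equation}\label{quad}
Q_N(\beta_0+t)-Q_N(\beta_0)=-t^\top S_N+t^\top\Sigma_2t+o_p(1)\big(\|t\|^2+N^{-1}\big).
\end{equation}
This is the expansion of Murphy and van der Vaart \cite{mvdv}, obtained without their Donsker condition. It yields standard errors. Indeed, $N\{Q_N(\hat\beta_N+v/\sqrt N)-Q_N(\hat\beta_N)\}=v^\top\Sigma_2v+o_p(1)$ for each $v$, and $\PN XX^\top=\Sigma_1+o_p(1)$ because \eqref{cond} forces $\nu_N\to0$.

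The expansion also covers penalties on the slope that are not negligible. Let $\pi:[0,\infty)\to[0,\infty)$ satisfy $\pi(0)=0$, $\pi(1)>0$ and $\pi(1)(u\wedge1)\le\pi(u)\le\pi(1)$. Put
\[
\Pi_N(\beta)=\tau_N^2\sum_{j=1}^d\pi(|\beta_j|/\tau_N).
\]
This family contains SCAD (Fan and Li (2001) \cite{fanli}), MCP, the capped $\ell_1$ penalty and the $\ell_0$ penalty. Let $\mathcal S$ be the support of $\beta_0$.

\begin{theorem}\label{thm:oracle}
Suppose Assumption \ref{ass} and \eqref{cond} hold. Let $\sqrt N\tau_N\to\infty$, $\tau_N\le\rho_N$ and $\min_{j\in\mathcal S}|\beta_{0j}|/\tau_N\to\infty$. If $(\hat\beta,\hat g)$ minimizes $F_N+\Pi_N$ up to $o(1/N)$, then
\[
\hat\beta_{\mathcal S^c}=o_p(N^{-1/2}),\qquad
(\hat\beta-\beta_0)_{\mathcal S}=\tfrac12(\Sigma_{2,\mathcal{SS}})^{-1}S_{N,\mathcal S}+o_p(N^{-1/2}).
\]
\end{theorem}

\begin{proof}
Put $\hat t=\hat\beta-\beta_0$. Since $\Pi_N=O(\rho_N^2)$, \eqref{loc2} gives $\|\hat t\|\le R\rho_N$ for a constant $R$, with probability tending to one. So \eqref{quad} applies at $\hat t$, and comparison with $\beta_0$ gives
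\begin{equation}\label{basic}
c\|\hat t\|^2+\Pi_N(\hat\beta)-\Pi_N(\beta_0)\le O_p(1/N).
\end{equation}
First, \eqref{basic} yields $\|\hat t\|=O_p(\tau_N)$. With probability tending to one we therefore have $|\hat\beta_j|\ge\tau_N$ on $\mathcal S$, and then
\[
\Pi_N(\hat\beta)-\Pi_N(\beta_0)\ge\pi(1)\tau_N\sum_{j\notin\mathcal S}(|\hat\beta_j|\wedge\tau_N)\ge0.
\]
Next, \eqref{basic} yields $\|\hat t\|=O_p(N^{-1/2})$, and then $\|\hat\beta_{\mathcal S^c}\|=O_p(1/(N\tau_N))=o_p(N^{-1/2})$.

Let $t^\circ=O_p(N^{-1/2})$ minimize $q(t)=-t^\top S_N+t^\top\Sigma_2t$ among vectors supported on $\mathcal S$. With probability tending to one, $\Pi_N(\beta_0+t^\circ)=\Pi_N(\beta_0)\le\Pi_N(\hat\beta)$. By \eqref{quad}, $q(\hat t)\le q(t^\circ)+o_p(1/N)$. Setting the coordinates of $\hat t$ outside $\mathcal S$ to zero changes $q(\hat t)$ by $o_p(1/N)$. Strong convexity of $q$ completes the proof.
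\end{proof}

The next result shows that $b_N$ cannot be reduced in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Let $\G=\mathcal M(s,L,\boldsymbol q,C)$ with $s\ge1$. Let $\rho_N\to0$ with $D_N/N=o(\rho_N^2)$, and let $\nu_N\in[0,1]$ and $\varkappa\in\{0,1\}$. There are laws and penalties with $d=1$ and $\Lambda_N=0$ that satisfy Assumption \ref{ass} and \eqref{rho} with these values, and for which exact minimizers have the following properties.
\begin{enumerate}
\item[(a)] If $\sqrt Nb_N\to\infty$, then $|\hat\beta_N-\beta_0|\ge cb_N$ with probability tending to one.
\item[(b)] The normal limit in Theorem \ref{thm:main} holds only if $\sqrt Nb_N\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta_0=0$, $g_0=0$ and $X=A+\nu_N$, where $A$ is uniform on $\{-1,1\}$. Let $Z$ be uniform and independent of $(A,\varepsilon)$. Take $F(u|A)=F_0(u)+\varkappa A\chi(u)$. Here $F_0$ has a smooth positive density and a finite mean, and equals $(1+u)/2$ near zero. The function $\chi$ is smooth, has compact support and equals $c_1u^2/2$ near zero, where $c_1>0$. We scale it down so that the densities stay positive. Then $f(0|V)=1/2$, $\varphi^*=\nu_N$, $\Sigma_1=1$ and $\Sigma_2=1/2$. We may take $b_0=2C+1$, so that \eqref{I} holds exactly when $\varkappa=0$.

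Let $K$ be the constant in \eqref{loc}, and let $h=\rho_N/(2\sqrt K)$. For large $N$, the constant function $h$ belongs to $\G$. Take
\[
\lambda_N=\rho_N^2/2,\qquad\J(\beta,g)=\mathbf 1\{g\not\equiv h\}.
\]
Apply Lemma \ref{lem:loc} with $D_N/N$ in place of $\rho^2$. With probability tending to one, every $(\beta,g)$ with $g\not\equiv h$ has $F_N(\beta,g)\ge L_N(\theta_0)+\rho_N^2/2-o(\rho_N^2)$, whereas $F_N(0,h)\le L_N(\theta_0)+\rho_N^2/4+o(\rho_N^2)$. So $\hat g_N\equiv h$, and $\hat\beta_N=O(\rho_N)$ is an interior minimizer of $\PN|\varepsilon-h-\beta X|$. Almost surely at most one residual vanishes, and hence
\[
\PN[X\sgn(\varepsilon-h-\hat\beta_NX)]=O(1/N).
\]
For $\beta=O(\rho_N)$ and $\Delta=h+\beta X$,
\[
P[X\sgn(\varepsilon-\Delta)]=-\E[X(\Delta+\varkappa c_1A\Delta^2)]=-\nu_Nh-\varkappa c_1h^2-\{1+\nu_N^2+O(\rho_N)\}\beta.
\]
The centred part is a bounded linear combination of the empirical processes of the events $\{A=\pm1\}$ and $\{A=\pm1,\varepsilon<u\}$, at points $u\to0$. The law of $(A,\varepsilon)$ is fixed. By Donsker's theorem the centred part is therefore $\PN[X\sgn(\varepsilon)]+o_p(N^{-1/2})$. We obtain
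\[
\{1+\nu_N^2+O(\rho_N)\}\hat\beta_N=-(\nu_Nh+\varkappa c_1h^2)+\PN[X\sgn(\varepsilon)]+o_p(N^{-1/2}),
\]
where $\nu_Nh+\varkappa c_1h^2\asymp b_N$. This proves (a), also along subsequences. If $\sqrt Nb_N$ has a finite positive limit along a subsequence, then $\nu_N\to0$ along it. Along a further subsequence, $\sqrt N\hat\beta_N$ then has a normal limit with nonzero mean. This proves (b).
\end{proof}

\begin{remark}
Take $\nu_N=1$, the standard architecture and $\lambda_N=r_N$ in this example. The error is then of order $\sqrt{\lambda_N}$. So for general bounded penalties the term $\lambda_N$ in Theorem 1 of \cite{feng} has to be $\sqrt{\lambda_N}$, as in \eqref{rho}. The same calculation applies without a penalty to the class consisting of the single constant $r_N$, and gives an error of order $r_N$. Entropy and approximation bounds alone therefore cannot imply \eqref{clt} when $\varphi^*\ne0$.
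\end{remark}

\section{Optimization Perspective}

Normality in Theorem \ref{thm:main} requires the nonconvex problem \eqref{opt} to be solved to accuracy $o(1/N)$. Lemma \ref{lem:score} needs much less, and it leads to a variant that tolerates inexact training.

For each $\beta$ in the grid $\mathbb B_N=\R^d_C\cap N^{-1}\mathbb Z^d$, let a solver return $g_\beta\in\G$. The solver may use only $\beta$, $\bY-\bX\beta$, $\bZ$ and an independent random seed. An example is the proximal stochastic subgradient method of \cite{feng}, run on the network weights with $\beta$ held fixed and with an initialization that does not use the data. Put
\[
\widetilde Q_N(\beta)=F_N(\beta,g_\beta),\qquad T_N(\beta)=\frac1N\sum_{i=1}^NX_i\sgn(Y_i-\beta^\top X_i-g_\beta(Z_i)).
\]
Retain the grid points with $\widetilde Q_N(\beta)\le\min_{\mathbb B_N}\widetilde Q_N+\rho_N^2$, and let $\check\beta_N$ minimize $\|T_N\|$ among them. This is an estimator of Hodges--Lehmann type, as in Rosenbaum \cite{rosenbaum}.

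\begin{theorem}\label{thm:inexact}
Suppose Assumption \ref{ass} holds, $\rho_N\to0$, the right side of \eqref{rho} is $o(\rho_N^2)$, and
\[
\max_{\beta\in\mathbb B_N}\{\widetilde Q_N(\beta)-Q_N(\beta)\}=o_p(\rho_N^2).
\]
Then, with no condition on $\Lambda_N$,
\[
\check\beta_N-\beta_0=\tfrac12\Sigma_2^{-1}S_N+O_p\big(\sqrt{\rho_N\log N/N}+b_N\big).
\]
\end{theorem}

\begin{proof}
All statements below hold with probability tending to one. Let $\tilde t=\frac12\Sigma_2^{-1}S_N$, so that $\|\tilde t\|\lesssim\sqrt{\log N/N}=o(\rho_N)$. Let $\beta^\circ$ be a grid point nearest to $\beta_0+\tilde t$. Lemma \ref{lem:loc}, with the right side of \eqref{rho} in place of $\rho^2$, gives
\[
L_N(\theta_0)-o(\rho_N^2)\le\min_{\mathbb B_N}\widetilde Q_N\le\widetilde Q_N(\beta^\circ)\le L_N(\theta_0)+o_p(\rho_N^2).
\]
So $\beta^\circ$ is retained. By \eqref{loc}, every retained point is within $R\rho_N$ of $\beta_0$, for a constant $R$.

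The signs in $T_N(\beta)$ form a fitted sign vector at $\beta$. Apply Lemma \ref{lem:score} with $x=\log N$ at each grid point within $R\rho_N$ of $\beta_0$. Use Markov's inequality with $p=(d+1)\log N$ and a union bound over the $O(N^d)$ points. With $y=\sqrt{\rho_N\log N/N}+b_N$, we obtain at all retained points
\[
\|T_N(\beta_0+t)+2\Sigma_2(t-\tilde t)\|\lesssim y+\rho_N\|t-\tilde t\|.
\]
At $\beta^\circ$ this gives $\|T_N(\beta^\circ)\|\lesssim y+1/N\lesssim y$. Hence $\|T_N(\check\beta_N)\|\lesssim y$. The same inequality at $\check\beta_N$, with $\rho_N\to0$, gives $\|\check\beta_N-\beta_0-\tilde t\|\lesssim y$.
\end{proof}

\begin{remark}
Suppose that \eqref{I} holds, $\varphi^*=0$, $g_0$ lies in any composition class, the architecture is standard, and $\lambda_N=o(\log^{-4}N)$. We may then take $\rho_N=\log^{-2}N$. The estimator $\check\beta_N$ has the limit \eqref{clt} as soon as the optimization error is $o_p(\log^{-4}N)$, at the cost of $O(N^d)$ runs of the solver. We do not prove that a particular subgradient method reaches this accuracy.
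\end{remark}

\end{document}
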